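# IMPERFECT ROTORS: HOW FAR RECURRENT HEADS CAN CORRECT ONE ANOTHER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rotor head with exactly icosahedral weights tracks even permutations of five objects forever. Trained heads are only nearly icosahedral, and a layer may contain several of them. We ask whether a decoder that reads them all can cancel their errors.

For commuting phases, two wrong heads can form an exact tracker. For rotors, we prove that the gain is unbounded but only logarithmic. With i.i.d. inputs and in the limit of small weight errors, information about the product decays exponentially with length. If each of $n$ heads has error at least $\delta$, the least possible decay rate is $\Theta(\delta^2/\log n)$. For errors proportional to one another it is $(\frac12+o(1))\,\delta^2/\log n$, against $2\delta^2/3$ for one head.

The proof rests on an exact solution. For proportional errors, the rate is the least half-plane capacity of a real rational function whose critical points are the errors of the heads and of the target.

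## 1 INTRODUCTION

A linear recurrence that tracks a group never resets its state to a clean value, so an error in its weights is paid again at every token. Redundancy is the obvious remedy. Several heads read the same tokens with different errors, and their disagreements tell the decoder something about the drift.

*Rotor Recurrences* (Anonymous, 2026) brings this remedy into question. That paper expresses the asymptotic loss of a compact recurrence through a hidden fibre of the target, and shows that one exactly icosahedral head has trivial fibre on $A_5$. Its trained write-free model, however, has four heads that are approximately icosahedral, with composition defects between 0.001 and 0.005 radians (its Appendix B.5). The fibre formula gives no rate, so it cannot say whether four such heads are better than one.

We determine how much better $n$ heads can be (Table 1). When the errors are small, the heads drift as correlated Brownian motions and the loss returns exponentially to $\log 60$. We call the exponent the *forgetting rate*. The decoder may be any continuous function of all heads, chosen with knowledge of their errors.

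Table 1: Least forgetting rate when every head has defect at least $\delta$.

| heads | least rate | where |
|---|---|---|
| two phases, cyclic target | $0$ | §2.3 |
| one rotor | $2\delta^2/3$ | §3.1 |
| any $n\ge2$ rotors, defects of equal size | $\delta^2/3$ | Proposition 2 |
| $n$ rotors, proportional defects | $(\frac12+o(1))\,\delta^2/\log n$ | Theorem 3 |
| $n$ rotors, arbitrary defects, fixed alphabet | $\Theta(\delta^2/\log n)$ | Theorems 1 and 3 |

There are three contributions. First, we identify the rate for proportional defects with a half-plane capacity. Second, we solve the resulting extremal problem for rational functions, including its constant. Third, we extend the lower bound to arbitrary defects by a no-cloning argument.

## 2 IMPERFECT ROTOR STATE

### 2.1 Perturbed icosahedral heads

Let $x_1,x_2,\dots$ be i.i.d. on a finite alphabet $\Sigma$, with every symbol having positive probability. Let the image of $\pi:\Sigma\to A_5$ generate $A_5$, and put $h_L=\pi(x_L)\cdots\pi(x_1)$. We identify $\mathrm{Spin}(3)$ with the unit quaternions and $\mathbb R^3$ with the pure quaternions. Fix a lift $a_x$ of each $\pi(x)$ to the binary icosahedral group $2I$.

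Head $i$ has transitions that depend smoothly on a small parameter:
$$T_i^\varepsilon(x)=a_x\exp\big(\varepsilon b_i(x)/2+O(\varepsilon^2)\big).$$
We call $b_i:\Sigma\to\mathbb R^3$ its *defect*. The state is $g_L=(T_i^\varepsilon(x_L)\cdots T_i^\varepsilon(x_1))_{i\le n}\in G=\mathrm{Spin}(3)^n$.

Conjugating a head by $\exp(\varepsilon c/2)$ only changes its frame, and adds $(\mathrm{Ad}\,a_x^{-1}-1)c$ to its defect. The mean of this operator is invertible, because $2I$ fixes no nonzero vector. We therefore take defects to be centred, $\mathbb E\,b_i(x)=0$, and measure them with $\langle b,b'\rangle=\mathbb E[b(x)\cdot b'(x)]$. Throughout, $b_1,\dots,b_n$ are distinct and nonzero. The dimension $D$ of their span is at most $3(|\Sigma|-1)$.

### 2.2 Loss on the diffusive scale

The drift becomes visible at lengths of order $\varepsilon^{-2}$. Define
$$\mathcal L(t)=\inf_p\ \lim_{\varepsilon\to0}\ \mathbb E\big[-\log p_{h_L}(g_L)\big],\qquad L=\lfloor t/\varepsilon^2\rfloor,$$
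where $p$ ranges over continuous, strictly positive decoders on $G$. As in the hidden-fibre formula, the infimum is outside the limit.

### 2.3 Why phases can cancel their errors

Suppose instead that the target is cyclic and the $a_x$ are roots of unity. Two heads with transitions $a_xe^{\mathrm i\varepsilon b(x)}$ and $a_xe^{2\mathrm i\varepsilon b(x)}$ both drift. If their states are $g$ and $g'$, however, then $g^2/g'$ is the exact product at every length. This cancellation uses commutativity.

## 3 FORGETTING RATES OF IMPERFECT ROTOR STATE

### 3.1 Spectral principle

In a finite-dimensional unitary representation of $G$, the rotor $\exp(b/2)$ in head $i$ acts as $\exp(-\mathrm i\,b\cdot X_i)$. Here $X_i=(X_i^1,X_i^2,X_i^3)$ are the usual Hermitian spin operators. *Total spin* refers to the diagonal copy of $\mathrm{Spin}(3)$, which commutes with
$$Q=\sum_{i,k}\langle b_i,b_k\rangle\,X_i\cdot X_k .$$

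**Proposition 1 (Forgetting rate).** *Among the eigenvalues of $Q/3$ on components of total spin $j\in\{1,2,\dots\}$, over all representations of $G$, there is a least one, $\Gamma>0$. As $t\to\infty$,*
$$\log60-\mathcal L(t)=\Theta(e^{-\Gamma t}),$$
*with implied constants depending on the defects.*

For one head $Q=\|b_1\|^2j(j+1)$, so $\Gamma=2\|b_1\|^2/3$.

### 3.2 Logarithmic obstruction

**Theorem 1 (Limit on mutual correction).** *There is an absolute $c>0$ such that, for all $n$ and all defects,*
$$\Gamma\ \ge\ \frac{c\,\min_i\|b_i\|^2}{D^3\log(n+1)}.$$

Slow forgetting thus certifies an accurate individual head. For a fixed alphabet, some head has $\|b_i\|^2=O(\Gamma\log(n+1))$.

### 3.3 Exact solution and sharpness

Call the defects *proportional* if $b_i=z_ib$, with $\|b\|=1$ and $z_i\in\mathbb R$. Call a rational function $f$ *normalized* if its coefficients and all its critical points are real, and
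$$f(u)=u+\frac{\operatorname{cap}f}{u}+O(u^{-2})\qquad(u\to\infty).$$
The coefficient $\operatorname{cap}f$ is the half-plane capacity of the arcs in the upper half-plane $\mathbb C_+$ on which $f$ is real.

**Theorem 2 (Capacity formula).** *For proportional defects, $\Gamma$ is the least value of $\operatorname{cap}f$ over normalized $f$ that have a critical point of even multiplicity at $0$ and all other critical points in $\{z_1,\dots,z_n\}$.*

For example, $u^3/(u^2-\frac13)$ has a double critical point at $0$, simple ones at $\pm1$, and capacity $\frac13$.

**Theorem 3 (Sharp constant).** *As $n\to\infty$, the infimum of $\Gamma$ over $n$ proportional defects of norm at least $\delta$ is*
$$\Big(\frac12+o(1)\Big)\frac{\delta^2}{\log n}.$$

For every fixed alphabet and input law, Theorems 1 and 3 show that the infimum over all defects is $\Theta(\delta^2/\log n)$. Geometrically, the arcs must join $0$ to a head. Their capacity is small only if they run in a thin corridor along the real axis, and a corridor of height $y$ takes about $e^{\pi\delta/(2y)}$ distinct critical points.

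### 3.4 Defects of equal size

An unbounded gain requires heads of different accuracies.

**Proposition 2.** *If $\|b_i\|=\delta$ for all $i$, then $\Gamma\ge\delta^2/3$. A pair of opposite defects attains this value.*

## 4 RELATED WORK

**State tracking.** Besides Anonymous (2026), criteria for exact tracking by compact transitions are given by Jia (2026), Shikder et al. (2026) and Rochau (2026). Shikder et al. also show that weights within $\varepsilon$ of an exact tracker remain correct on all words up to length of order $1/\varepsilon$. Chung et al. (2026) study state tracking through error control.

**Point of departure.** The exact criteria do not give rates, and the $1/\varepsilon$ guarantee keeps the decoder of the unperturbed model. We optimize a joint decoder and bound the gain from redundancy on both sides. We know of no earlier determination of this gain for non-commuting heads.

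**Redundant phases and ensembles.** Error correction by several commuting phases is familiar from grid codes (Sreenivasan & Fiete, 2011). Li & Khaneja (2006) compensate for unequal gains in spin ensembles by designing the input. We borrow their observation that brackets generate polynomials in the gain.

**Gaudin models and rational functions.** Theorem 2 applies the known correspondence between Gaudin eigenvectors and rational functions (Scherbak & Varchenko, 2003; Mukhin et al., 2009). The arcs are the nets of Eremenko & Gabrielov (2002), which also arise in Loewner theory (Peltola & Wang, 2024). Our construction glues half-planes in the manner of Nevanlinna (1932). The last step uses the idea behind the Araki–Yamagami (1981) inequality and the standard no-cloning bound, both proved below in the forms needed.

## 5 LIMITATIONS

The results concern pure transitions near one icosahedral representation. The error tends to zero before $t$ grows, and we prove no bound uniform over decoders at fixed $\varepsilon$. The rate is a tail exponent, and the prefactor in Proposition 1 is not uniform in the defects. The construction uses spins exponential in $n$, and we do not claim that training finds it. The constant $\frac12$ is proved optimal only for proportional defects.

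## 6 CONCLUSION

Imperfect rotor heads can correct one another. Equally accurate heads at best halve the forgetting rate, and $n$ heads of unequal accuracy can reduce it by a factor of order $\log n$ and no more.

## REFERENCES

Anonymous. Rotor recurrences: What compact recurrent states can predict. Submitted to ICLR 2027, 2026.

H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81, 1981.

J. Chung, H. Choi and S. J. Kim. Rethinking state tracking in recurrent models through error control dynamics. arXiv:2605.07755, 2026.

A. Eremenko and A. Gabrielov. Rational functions with real critical points and the B. and M. Shapiro conjecture in real enumerative geometry. *Ann. of Math.* 155, 2002.

J. Garnett and D. Marshall. *Harmonic Measure*. Cambridge University Press, 2005.

L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.* 119, 1967.

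Z. Jia. Non-commutative Lie-algebraic state-space models. arXiv:2610.00329, 2026.

J.-S. Li and N. Khaneja. Control of inhomogeneous quantum ensembles. *Phys. Rev. A* 73, 2006.

E. Mukhin, V. Tarasov and A. Varchenko. Schubert calculus and representations of the general linear group. *J. Amer. Math. Soc.* 22, 2009.

R. Nevanlinna. Über Riemannsche Flächen mit endlich vielen Windungspunkten. *Acta Math.* 58, 1932.

E. Peltola and Y. Wang. Large deviations of multichordal SLE$_{0+}$, real rational functions, and zeta-regularized determinants of Laplacians. *J. Eur. Math. Soc.* 26, 2024.

D. Rochau. Orbit: State tracking with orthogonal and triangular state-space models. arXiv:2612.47027, 2026.

I. Scherbak and A. Varchenko. Critical points of functions, $\mathfrak{sl}_2$ representations, and Fuchsian differential equations with only univalued solutions. *Moscow Math. J.* 3, 2003.

A. Shikder, R. Dey, J. Mináč and L. Muller. Symmetry in time: A representation theory of linear recurrent memory. arXiv:2611.17162, 2026.

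S. Sreenivasan and I. Fiete. Grid cells generate an analog error-correcting code for singularly precise neural computation. *Nature Neuroscience* 14, 2011.

## A FORGETTING RATES AND SUPPORTING PROOFS

Appendix A.1 reduces the loss to a spectrum, and A.2 converts the spectrum to capacities. The two halves of Theorem 3 are in A.3 and A.4, and Theorem 1 is in A.5.

Write $(v_{i\alpha})_{\alpha\le D}$ for the coordinates of $b_i$ in an orthonormal basis of the span. Then
$$Q=\sum_\alpha K_\alpha\cdot K_\alpha,\qquad K_\alpha=\sum_iv_{i\alpha}X_i.$$

### A.1 The diffusion limit

*Proof of Proposition 1.*

1. **Fourier coefficients.** Let $\tilde h_L=a_{x_L}\cdots a_{x_1}$. For irreducible representations $\sigma$ of $2I$ and $\rho$ of $G$, put $U(a)=\sigma(a)\otimes\rho(a,\dots,a)$. Let $P$ be the projection onto the $U$-invariant vectors. We have
$$\mathbb E[\sigma(\tilde h_L)\otimes\rho(g_L)]=A_\varepsilon^L,\qquad A_\varepsilon=\mathbb E[\sigma(a_x)\otimes\rho(T^\varepsilon(x))]=A_0+\varepsilon A_1+\varepsilon^2A_2+O(\varepsilon^3).$$
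The $a_x$ generate $2I$, since any subgroup mapping onto $A_5$ contains the only involution, $-1$. An eigenvector of $A_0$ with unimodular eigenvalue is a common eigenvector of the $U(a_x)$. It is invariant, because $2I$ is perfect. So $A_0$ has spectral radius below one on $\ker P$.

2. **Second order.** Put $B(x)=\sum_ib_i(x)\cdot X_i$. Centring gives $PA_1=-\mathrm iP\,\mathbb EB=0$. Averaging over $2I$ and using Schur orthogonality on $\mathbb R^3$ gives
$$PX_iP=0,\qquad P\,\mathbb E[B^2]\,P=QP/3.$$
Hence the $O(\varepsilon^2)$ part of the exponent in $T^\varepsilon$ does not contribute to $PA_2P$, and $PA_2P=-QP/6$. By second-order perturbation theory, the block of $A_\varepsilon$ with eigenvalues near one is conjugate to $1-\varepsilon^2Q/6+O(\varepsilon^3)$ on the range of $P$, through a map tending to the identity. Thus $A_\varepsilon^L\to Pe^{-tQ/6}$.

3. **The limit law.** By Peter–Weyl, $(\tilde h_L,g_L)$ converges in law to $(a,aW_t)$. Here $a$ is uniform on $2I$, and $W_t$ is an independent Brownian motion on $G$ with $\mathbb E\rho(W_t)=e^{-tQ/6}$. Its driving vector fields are $(v_{i\alpha}e)_{i\le n}$ for $e\in\mathbb R^3$. Their brackets give $(q(v_i)e)_{i\le n}$ for every polynomial $q$ without constant term. These span the Lie algebra, as the $v_i$ are distinct and nonzero.

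   Hörmander's theorem now gives $W_t$ a smooth density $k_t$. Also, $Q$ is positive definite for nontrivial $\rho$. Therefore $\|k_{2t}-1\|_\infty\le\|k_t-1\|_2^2\to0$.

4. **The loss.** For large $t$ the posterior is continuous and positive, so $\log60-\mathcal L(t)$ is the mutual information between the label and $aW_t$. For densities near one, relative entropy is comparable to squared $L^2$ distance. The mutual information is therefore comparable to
$$\|\Pi k_t\|_2^2=\sum_\rho\dim\rho\ \operatorname{tr}\big(\Pi e^{-tQ/3}\big),$$
where $\Pi$ is the average over the diagonal $\{\pm1\}$ minus the average over the diagonal $2I$. On total spin $j$, this projection is nonzero exactly when $j$ is a positive integer. The series converges and has positive integer coefficients, so it has a least exponent, which dominates. □

*Proof of Proposition 2.* Expanding $\sum_\alpha(K_\alpha^1+\mathrm iK_\alpha^2)^*(K_\alpha^1+\mathrm iK_\alpha^2)\ge0$ gives $Q\ge\sum_i\|b_i\|^2X_i^3$. On a highest-weight vector of total spin $j$, the right side equals $j\delta^2$. For opposite defects, two spins $\frac12$ with total spin one give $Q=\delta^2(X_1-X_2)^2=\delta^2$. □

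### A.2 From eigenvalues to capacities

Write $Sf=f'''/f'-\frac32(f''/f')^2$ for the Schwarzian derivative. We use the following $\mathfrak{sl}_2$ case of the theorem of Mukhin et al. (2009).

> Let $z_0,\dots,z_n$ be distinct. On a tensor product of irreducible representations of spins $j_0,\dots,j_n$, put $X(u)=\sum_iX_i/(u-z_i)$. The operators $X(u)\cdot X(u)$ commute. Their joint eigenvalues on total spin zero are exactly the functions $-Sf(u)/2$, where $f$ is rational, has critical multiplicity $2j_i$ at $z_i$, and has no other critical point on the sphere.

*Proof of Theorem 2.* Add a factor of spin $j_0=j$ at $z_0=0$. This leaves $K=\sum z_iX_i$ unchanged. The eigenvalues of $Q=K\cdot K$ on total spin $j$ become its eigenvalues on total spin zero. On that subspace $\sum_iX_i$ vanishes, so
$$X(u)\cdot X(u)=Qu^{-4}+O(u^{-5}).$$
For real $u$ these operators are Hermitian, so they are jointly diagonalizable and $Sf$ is real. There is a unique Möbius image of $f$ of the form $u+m/u+O(u^{-2})$, and uniqueness makes it real. For this function, $-Sf/2=3m\,u^{-4}+O(u^{-5})$. The eigenvalues of $Q/3$ are thus exactly the stated capacities. □

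**Lemma 1 (Area identity).** *Let $f$ be normalized and $m=\operatorname{cap}f$. Then $f$ has a univalent inverse branch $F:\mathbb C_+\to\mathbb C_+$ of the form*
$$F(w)=w+\int\frac{d\mu(t)}{t-w},\tag{1}$$
*where $\mu\ge0$ has compact support and mass $m$. For every $s\ge0$,*
$$\operatorname{area}\big(\{\operatorname{Im}u>s\}\setminus F(\{\operatorname{Im}w>s\})\big)+\iint_{\operatorname{Im}w>s}|F'-1|^2=\pi m.\tag{2}$$

*Proof.* The critical values of $f$ lie in $\mathbb R\cup\{\infty\}$, so the inverse branch at infinity continues univalently to $\mathbb C_+$. Its image avoids $\mathbb R$. It is continuous up to $\mathbb R$ and real at large real $w$, which gives (1) with $d\mu=\operatorname{Im}F\,dt/\pi$.

Put $\phi=F-w$. For $s>0$, Green's formula along $w=t+\mathrm is$ expresses the area as
$$\int\operatorname{Im}\phi\;d(t+\operatorname{Re}\phi)=\pi m-\iint_{\operatorname{Im}w>s}|\phi'|^2.$$
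For large $|t|$ we have $\operatorname{Im}\phi=O(s/t^2)$, so we may let $s\to0$. □

### A.3 Small capacity requires many critical points

The idea is that the Schwarzian is moderate outside a region of small area. Its pole at zero then forces very fast growth along that region, which a rational function of low degree cannot have.

**Lemma 2.** *Let $f$ be normalized, with critical multiplicity at least two at $0$. Suppose it has at most $n$ other critical points, none in $(-1,1)$. If $m=\operatorname{cap}f$ is below an absolute constant, then*
$$\log n\ge\frac{1-O(m^{1/4})}{2m}.$$

*Proof.* Put $V=-Sf/2$. This is a real rational function with double poles at the critical points, and
$$V(F(w))=\frac{SF(w)}{2F'(w)^2}.$$

1. **Far from the axis.** Suppose $y=\operatorname{Im}u\ge4\sqrt m$. By (1) and Rouché's theorem, $u=F(w)$ for some $w$ with $|w-u|<y/2$. Differentiating (1) gives $|F'(w)-1|\le\frac14$ and
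$$|V(u)|\le C_1m/y^4,\tag{3}$$
with $C_1$ absolute. Set $Y=C_0\sqrt m$, where $C_0=\max(4,\sqrt{eC_1})$. Set also $\kappa=m^{1/4}$, $s=m^2$ and $\Lambda=s^{-8}$.

2. **A thin region.** Let $\Omega$ be the region between the curve $F(\mathbb R+\mathrm is)$ and its mirror image. It lies in $|\operatorname{Im}u|<Y$. By (2), its part in $|\operatorname{Re}u|<1$ has area at most $2\pi m+4m^2$.

   The Koebe and Kraus inequalities for univalent maps of $\mathbb C_+$ state that
$$|F''/F'|\le\frac3{\operatorname{Im}w},\qquad |SF|\le\frac3{2(\operatorname{Im}w)^2}.$$
Integrating the first down from height $Y$ gives $|F'|\ge s^3$ for $\operatorname{Im}w\ge s$. The second then gives $|V|\le\Lambda$ outside $\Omega$.

3. **A large value.** The function $u^2V(u)e^{-u^2/Y^2}$ is holomorphic on the rectangle $|\operatorname{Re}u|\le\kappa$, $|\operatorname{Im}u|\le Y$. At zero it equals $j(j+1)\ge2$, where $2j$ is the critical multiplicity. On the horizontal sides, (3) bounds its modulus by $eC_1m/Y^2\le1$. The maximum principle gives a point $u_0$ on a vertical side with
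$$|u_0^2V(u_0)|\ge2e^{\kappa^2/Y^2-1}\ge e\Lambda.$$
In particular, $u_0\in\Omega$. The function $\Psi=\log(|u^2V|/\Lambda)$ is subharmonic for $|\operatorname{Re}u|<1$, and $\Psi(u_0)\ge1$.

4. **The degree bound.** Write $u^2V=P_1/P_2$, where both degrees are at most $2n$ and the zeros of $P_2$ lie in $\mathbb R\setminus(-1,1)$. Let $|\operatorname{Re}u_1|\le1-\kappa$ and $|\operatorname{Im}u_1|\le Y$. On the segment $u_1+\mathrm i[\kappa/4,\kappa/2]$ we have
$$|P_1|\le\Lambda|P_2|\le\Lambda(3/2)^{2n}|P_2(u_1)|.$$
A polynomial of degree $2n$ bounded by one on $[-1,1]$ is bounded by $6^{2n}$ at $-3$, by the Bernstein–Walsh inequality. Hence $\Psi(u_1)\le2n\log9<5n$.

5. **Harmonic measure.** Let $\Delta$ be the component of $\Omega\cap\{|\operatorname{Re}u|<1-\kappa\}$ containing $u_0$. It is a Jordan domain. On its boundary, $\Psi\le5n$ on the two vertical lines and $\Psi\le0$ elsewhere.

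   We apply the Ahlfors–Beurling estimate (Garnett & Marshall, 2005, §IV.6). In a Jordan domain whose vertical sections have length $\theta(x)$, the boundary in $\operatorname{Re}u\ge x_1>\operatorname{Re}u_0$ has harmonic measure at $u_0$ at most
$$\frac8\pi\exp\Big(-\pi\int_{\operatorname{Re}u_0}^{x_1}\frac{dx}{\theta(x)}\Big).$$
For either line, Cauchy–Schwarz bounds the integral below by $(1-2\kappa)^2/\operatorname{area}\Delta$. Therefore
$$1\le\Psi(u_0)\le\frac{80n}{\pi}\exp\Big(-\frac{\pi(1-2\kappa)^2}{2\pi m+4m^2}\Big).$$
Taking logarithms proves the lemma. □

Capacity scales quadratically under dilation. For proportional defects of norm at least $\delta$, Theorem 2 and Lemma 2 therefore give
$$\Gamma\ge\Big(\frac12-o(1)\Big)\frac{\delta^2}{\log n},\qquad\text{and}\qquad\Gamma\ge\frac{c_0\delta^2}{\log(n+1)}\ \text{ for all }n.\tag{4}$$

### A.4 A matching construction

We build the Riemann surface of $f$ and estimate its geometry with a test function. Constants $C$ below are absolute.

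*Proof of the upper bound in Theorem 3.*

1. **The surface.** Put $A=\log n$, $w_0=-1$, and $w_k=\log k$ for $1\le k\le n$. For $0\le k<n$, let $I_k=[w_k,w_{k+1}]$ have length $l_k$. The coordinate
$$\xi=\log\frac{w-w_k}{w_{k+1}-w}$$
maps $\mathbb C_+$ onto $0<\operatorname{Im}\xi<\pi$, and the interior of $I_k$ onto $\mathbb R$.

   Start with one copy of $\mathbb C_+$, the *base*. Along $I_k$ attach the strip $-M_k\pi\le\operatorname{Im}\xi\le0$, called *flap* $k$. Take $M_0=2$ and $M_k=\lceil e^{\pi n}\rceil$ for $k\ge1$.

   The result is a disc $\mathcal R$. On it, $w$ is meromorphic, locally injective in the interior, and real on the boundary. Doubling across the boundary gives a finite branched cover of the sphere by a sphere. We can therefore uniformize $\mathcal R$ by $u\in\mathbb C_+$ so that $w=f(u)$ is normalized, with $u=\infty$ at the point at infinity of the base.

   The critical points $z_0<\dots<z_n$ of $f$ are the vertices $w_0,\dots,w_n$. The angle at $w_0$ is $3\pi$, so $z_0$ has multiplicity two. The interval $[z_0,z_1]$ is the free edge of flap $0$. We will show that
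$$\operatorname{cap}f\le(\tfrac12+o(1))A,\qquad z_1-z_0\ge(1-o(1))A.\tag{5}$$

2. **Two identities.** Let $\omega=du-dw$ on the base and $\omega=du$ on the flaps. In the conformally invariant $L^2$ norm on one-forms, (2) says that
$$\|\operatorname{Re}\omega\|^2=\|\operatorname{Im}\omega\|^2=\pi\operatorname{cap}f.$$
Let $Z$ be continuous on the closed surface, of finite energy, and zero near $u=\infty$. Integrating its partial derivatives in the $u$ and $w$ coordinates gives
$$\langle dZ,\operatorname{Re}\omega\rangle=0,\qquad\langle dZ,\operatorname{Im}\omega\rangle=\int_{\partial(\mathrm{base})}Z\,dw-\int_{\partial\mathcal R}Z\,du.\tag{6}$$

   Now let $\tau$ be continuous, locally of finite energy, and equal to $\operatorname{Re}w$ near $u=\infty$. Then $Z=\tau-\operatorname{Re}u$ is $O(1/|u|)$, so a cutoff extends the first identity to it. Pythagoras gives
$$\pi\operatorname{cap}f\le\mathcal E(\tau):=\iint_{\rm base}|\nabla(\tau-\operatorname{Re}w)|^2+\iint_{\rm flaps}|\nabla\tau|^2.\tag{7}$$

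3. **The test function on the base.** For $s\ge0$ and $1\le\theta\le n$, put
$$\Phi(s,\theta)=\min\{A,\ \log|\theta+\mathrm is/\pi|\}.$$
Its gradient is at most $C/\theta$. For $1\le k<n$, write $w-w_k=re^{\mathrm i\beta}$ and set
$$l(\beta)=(1-\beta/\pi)l_k+(\beta/\pi)l_{k-1},\qquad\lambda=\log\frac{l(\beta)-r}{r}.$$
Define $c_k=\Phi(\log\lambda,k)-\log k$ where $r\le l(\beta)/(1+e)$, that is, where $\lambda\ge1$. Put $c_k=0$ elsewhere. The supports are disjoint, because $l_k<l_{k-1}<2l_k$.

   We have $0\le c_k\le C(\log\lambda)/k$ and $|\nabla c_k|\le C/(kr\lambda)$. Integration gives
$$\iint|\nabla c_k|^2\le C/k^2,\qquad\int_{\mathbb R}c_k\,dw\le C/k^2.\tag{8}$$
On the base, let $\tau=\operatorname{Re}w+\sum_kc_k$. On both intervals next to $w_k$, the variable $\lambda$ equals $|\xi|$ wherever $c_k\ne0$.

4. **The test function on the flaps.** On flap $k\ge1$, put $\varrho=|\xi|$, and let $\beta\in[0,\pi]$ be the angle from the negative real axis. For $\varrho\ge1$ define
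$$\tau=\Phi(\log\varrho,\ k+\beta/\pi)+\frac{(1-2\beta/\pi)\,l_k}{1+e^\varrho}.$$
This agrees with the values from the base at $\beta=0$ and $\beta=\pi$. On the half-disc $\varrho\le1$, extend the boundary values with Lipschitz constant $C/k$. This extension and the second summand each have energy at most $C/k^2$.

   The coordinates $(\pi\theta,s)=(\pi k+\beta,\log\varrho)$ preserve Dirichlet energy. Hence the first summands, over all flaps, have total energy at most that of $\log|\zeta|$ on a quarter of the annulus $1\le|\zeta|\le n$. That energy is $\pi A/2$.

   On flap $0$, extend $\tau$ from $I_0$ independently of $\operatorname{Im}\xi$. Its gradient is at most $C/(1+|\operatorname{Re}\xi|)$, so its energy is bounded. The function $\tau$ is now continuous, including at the vertices. By (8) and the triangle inequality,
$$\mathcal E(\tau)\le\big(\sqrt{\pi A/2}+C\big)^2.$$
With (7), this proves the first part of (5).

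5. **The gap.** Fix a Lipschitz function $\eta:\mathbb R\to[0,1]$ with compact support in $(0,1)$. Let
$$Z=\eta(\tau/A)\ \text{ on the flaps},\qquad Z=\eta(\tau/A)\,(1-\operatorname{Im}w/A)_+\ \text{ on the base}.$$
Its support in the base has area $O(A^2)$, and $\mathcal E(\tau)=O(A)$. Thus $\|dZ\|=O_\eta(1)$.

   On the two free edges of the base, $\tau\le-1$ or $\tau\ge A$. On the free edge of a flap $k\ge1$ we have $\varrho\ge e^{\pi n}$, so $|\tau-A|\le1$. For large $n$, therefore, $Z$ vanishes on $\partial\mathcal R$ outside $[z_0,z_1]$. By (6) and (8),
$$z_1-z_0\ \ge\ \int_{\partial\mathcal R}Z\,du\ \ge\ \int_{\partial(\mathrm{base})}Z\,dw-O_\eta(\sqrt A)\ =\ A\int\eta-O_\eta(\sqrt A).$$
Since $\int\eta$ can be arbitrarily close to one, (5) follows.

Finally, translate $z_0$ to $0$ and dilate so that $z_1=\delta$. Theorem 2 gives $\Gamma\le(\frac12+o(1))\delta^2/\log n$. □

### A.5 Arbitrary defects

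Projecting the defects onto one line is not enough, since some may land near zero. Instead we split the heads into groups, each with its own line.

For a set $\mathcal A$ of coordinates and a set $S$ of heads, put $Q_{\mathcal A}=\sum_{\alpha\in\mathcal A}K_\alpha\cdot K_\alpha$. Let $\Gamma(\mathcal A,S)$ be the infimum of the eigenvalues of $Q_{\mathcal A}/3$ on positive integer total spin, over all representations of $\mathrm{Spin}(3)^S$. It is $\infty$ if $S$ is empty.

**Lemma 3 (Splitting).** *For disjoint $\mathcal A_1,\mathcal A_2$ and disjoint $S_1,S_2$,*
$$\Gamma(\mathcal A_1\cup\mathcal A_2,\,S_1\cup S_2)\ge\tfrac13\min_{r=1,2}\Gamma(\mathcal A_r,S_r).$$

*Proof.* We may assume both sets of heads are nonempty. Let $B_1\otimes B_2$ be an irreducible representation, split according to $S_1$ and $S_2$. Let $\lambda$ be an eigenvalue of $Q_{\mathcal A_1\cup\mathcal A_2}$ on integer total spin $j\ge1$. Adjoin a space $E$ of spin $j$ and dimension $d\ge3$, on which the $K_\alpha$ do not act. There is then a unit eigenvector $\psi\in E\otimes B_1\otimes B_2$ of total spin zero. Write $\lambda=\lambda_1+\lambda_2$, with $\lambda_r=\langle\psi,Q_{\mathcal A_r}\psi\rangle$.

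Let $R_r$ be the square root of the reduced density matrix of $\psi$ on $E\otimes B_r$. In the Hilbert–Schmidt norm, it is a unit vector of $\operatorname{End}E\otimes\operatorname{End}B_r$, of total spin zero. Let $t_r$ be the squared norm of its component that is traceless on $E$.

1. **Discarding heads at most doubles the energy.** Write a component of $K_\alpha$ as $K=K'+K''$, acting on $B_1$ and $B_2$ respectively. View $\psi$ as a matrix $M:B_2^*\to E\otimes B_1$, and set
$$N=\begin{pmatrix}0&M\\M^*&0\end{pmatrix},\qquad\tilde K=\begin{pmatrix}K'&0\\0&-K''^{\,\mathsf T}\end{pmatrix}.$$
The upper block of $|N|$ is $R_1$. In an eigenbasis of $N$, the inequality $\big||x|-|y|\big|\le|x-y|$ gives
$$\|[K',R_1]\|^2\le\|[\tilde K,|N|]\|^2\le\|[\tilde K,N]\|^2=2\|K\psi\|^2.$$
The space $\operatorname{End}B_1$ is a representation of $\mathrm{Spin}(3)^{S_1}$, on which $K'$ acts by commutator. The traceless part of $\operatorname{End}E$ has spins $1,\dots,2j$. By invariance, the corresponding component of $R_1$ involves only those total spins of $\operatorname{End}B_1$. Summing over $\mathcal A_1$, and arguing likewise for $R_2$, gives
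$$3\,\Gamma(\mathcal A_r,S_r)\,t_r\le2\lambda_r.\tag{9}$$

2. **No cloning.** The vectors $\psi$ and $R_1$ have the same reduced state on $E\otimes B_1$. By the Schmidt decomposition, an isometry from the support of $\psi$ in $B_2$ into $E^*\otimes B_1^*$ carries $\psi$ to $R_1$. A similar isometry on $B_1$ carries $\psi$ to $R_2$.

   Apply both. The resulting vector has one factor $E$ and two factors $E^*$. Let $P_1$ and $P_2$ project onto the normalized identity tensor in the respective copies of $E\otimes E^*$. Their expectations are $1-t_1$ and $1-t_2$. Since $P_1P_2P_1=P_1/d^2$, we have $\|P_1+P_2\|\le1+1/d$. Therefore $t_1+t_2\ge\frac23$.

Adding the two inequalities (9) gives $\lambda\ge\min_r\Gamma(\mathcal A_r,S_r)$, as required. □

*Proof of Theorem 1.* Let $\delta=\min_i\|b_i\|$. Assign each head $i$ to one coordinate $\alpha$ with $|v_{i\alpha}|\ge\delta/\sqrt D$, and let $S_\alpha$ be the set of heads assigned to $\alpha$. Heads with the same value of $v_{i\alpha}$ enter $K_\alpha$ only through the sum of their spin operators, so they count as one head. By (4),
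$$\Gamma(\{\alpha\},S_\alpha)\ge\frac{c_0\delta^2}{D\log(n+1)}.$$
Merge the $D$ groups along a balanced binary tree using Lemma 3. This loses a factor of at most $3^{\lceil\log_2D\rceil}\le3D^2$, which proves the theorem with $c=c_0/3$. □
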